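# On the Convergence Time of Compact Estimation of Distribution Algorithms With Two-Tournament Selection on Arbitrary Objective Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper bounds the time that the compact genetic algorithm (cGA) and its multivariate counterpart, the compact factorized distribution algorithm (cFDA), need to converge to a single point. The algorithms use two-tournament selection, a fixed junction-tree factorization, and no margins or mutation. We prove that, for every objective function, the expected convergence time is $O(K^2\log K\log(2d))$, where $K$ is the population size and $d$ is the number of free parameters. The constant is absolute, and the final point need not be optimal. Since cGA takes $\Omega(K^2\log d)$ steps on a constant function, the bound is tight up to the factor $\log K$. It rests on an exact symmetry: as long as no count vanishes, maximization is the time reversal of minimization with respect to a measure that does not depend on the objective function. For injective functions, we also determine all minimal asymptotically stable sets of the limit model of cFDA. Finally, we show that the convergence time can be exponential in the population size if tournaments have size three, or if the model is replaced in each generation. In particular, on certain injective functions the limit model of the univariate marginal distribution algorithm (UMDA) with two-tournament selection, started from the uniform distribution, never converges.**

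***Index Terms*—Compact genetic algorithm (cGA), convergence time, estimation of distribution algorithms (EDAs), factorized distribution algorithm (FDA), genetic drift, time reversal.**

## I. Introduction

Estimation of distribution algorithms (EDAs) search by repeatedly sampling a probability model and moving it toward the better samples. According to how the model is moved, two families can be distinguished.

- Generational EDAs: These fit a new model to a whole set of selected points. Examples are the univariate marginal distribution algorithm (UMDA) and the factorized distribution algorithm (FDA) [1], [3].
- Compact EDAs: These store the statistics of a virtual population of size $K$ and adjust them after each tournament. The compact genetic algorithm (cGA) [2] does so with first-order statistics. Updates of the same kind have been used with higher order statistics [4].

In its original form, cGA stops when its model is concentrated on one point. A basic question is therefore how long this takes on a general objective function.

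Zhang [1] studied the infinite-population limit models of UMDA and FDA with two-tournament selection near degenerate distributions. He left open both their global behavior and the analysis of finite populations. Rastegar and Hariri [9] argued that the limit model of cGA always reaches a local maximum of an injective function, but their argument treats the drift as a gradient and excludes stationary points that do exist (see Remark 4). Costa *et al.* [5] proved convergence to a point for the cross-entropy method with constant smoothing, without a bound on the time. Time bounds for cGA are known for particular functions, such as linear ones [6]. A variable with no influence on the objective is fixed by genetic drift in $\Theta(K^2)$ expected steps [7], [8].

The closest general result that we know of is due to Czyzowicz *et al.* [10]. It concerns an urn of $K$ individuals in which the winner of an encounter converts the loser, so there is no recombination. For each fixed matrix of winning probabilities they obtain a polynomial time bound, with an exponent that depends on the matrix. We know of no polynomial bound for cGA that holds for all objective functions.

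The difficulty is that tournament selection followed by refitting has no evident potential function. It is conceivable that selection holds the model away from the degenerate distributions for an exponentially long time, and we show that this does happen in close relatives of cGA.

The main purpose of this paper is to prove that it cannot happen in compact EDAs with two-tournament selection, a fixed junction-tree factorization, and no margins or mutation. For any objective function and any initial model with $d\ge1$ free parameters, Theorem 4 gives the bound

$$E(T)\le \lceil 100K^2\ln(2K)\rceil\,(\log_2 d+3)$$

on the convergence time $T$. The order of the statistics is arbitrary, and the objective function may be noisy and unrelated to the factorization. The bound concerns convergence, not the quality of the final point. We also identify the minimal asymptotically stable sets of the corresponding limit model for injective functions (Theorem 5). We then give exponential lower bounds for tournaments of size three (Theorem 6) and for the UMDA of [1] with a large population (Theorem 9). The last result also shows that the limit model of UMDA is not globally convergent.

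Several ideas come from other fields. Conservation of volume, and its use to exclude interior attractors, is classical for replicator equations [11], [12]. For a single table of counts, our measure is a limiting form of the stationary weights of the inclusion process [13]. Exit times of diffusions can be bounded uniformly over incompressible flows [14]. Comparing forward and backward paths is standard in statistical physics [15], and the half counts in Lemma 3 recall the estimator of [16].

## II. Preliminaries

Let $\Omega$ be a product of $n$ finite sets. A *factorization* consists of a partition of $\{1,\dots,n\}$ into blocks $R_1,\dots,R_J$, together with sets $S_j\subseteq R_1\cup\dots\cup R_{j-1}$. We assume the running intersection (junction-tree) property of [3]: for each $j>1$ there is an $i<j$ with $S_j\subseteq S_i\cup R_i$. The models are the distributions

$$p(x)=\prod_{j=1}^J p(x_{R_j}\mid x_{S_j}).$$

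The univariate model has $R_j=\{j\}$ and $S_j=\emptyset$. The chain model of [1] has $R_j=\{j\}$ and $S_j=\{j-1\}$ for $j>1$.

The $j$th *table* has a *row* for each value of $x_{S_j}$, and each row has a *cell* for each value of $x_{R_j}$. A point $x$ *visits* one row $r_j(x)$ and one cell $c_j(x)$ of table $j$. Let $\varphi(x)$ be the indicator vector of the cells visited by $x$. For a vector $u$ indexed by cells, $u_r$ denotes the sum of its entries in row $r$.

Let $\Theta$ be the set of nonnegative vectors in the affine hull of $\varphi(\Omega)$. For $\theta\in\Theta$, put

$$p_\theta(x)=\prod_{j=1}^J\frac{\theta_{c_j(x)}}{\theta_{r_j(x)}},\qquad 0/0=0. \tag{1}$$

This distribution is sampled block by block, and

$$\sum_x p_\theta(x)\varphi(x)=\theta. \tag{2}$$

Indeed, each row sum of table $j>1$ equals the sum of the matching cells of an earlier table. This linear relation holds for all $\varphi(x)$, and hence on $\Theta$. By induction on $j$, row $r$ is visited with probability $\theta_r$ and cell $c$ with probability $\theta_c$.

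A *face* is the set of all $\theta\in\Theta$ with a given set of positive cells. It is open in its affine hull, and its boundary consists of faces of lower dimension. Let $k_r(\theta)$ be the number of positive cells in row $r$. The number of *free parameters* is

$$d(\theta)=\sum_r\max\{k_r(\theta)-1,\,0\}.$$

It vanishes exactly when $p_\theta$ is concentrated on one point.

A *contest* is a function $w:\Omega\times\Omega\to[0,1]$ with

$$w(x,y)+w(y,x)=1. \tag{3}$$

Here $w(x,y)$ is the probability that $x$ beats $y$. Maximizing $f:\Omega\to\mathbb R$ corresponds to $w(x,y)=1$, $1/2$, or $0$ according as $f(x)$ is greater than, equal to, or less than $f(y)$. Independent evaluation noise and nontransitive games also define contests. If two independent samples from $p$ compete, the winner is $x$ and the loser is $y$ with probability

$$2w(x,y)p(x)p(y). \tag{4}$$

A nonempty compact set $\Lambda$ is *asymptotically stable* for a flow if orbits starting sufficiently near $\Lambda$ stay in any prescribed neighborhood of it, and all orbits starting in some neighborhood tend to $\Lambda$. By compactness, this attraction is uniform on compact subsets of that neighborhood.

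## III. Compact and Generational Algorithms

### A. cGA and cFDA

Fix an integer $K\ge2$. A *state* is an integer vector $N$ with $N/K\in\Theta$. We write $p_N$ for $p_{N/K}$, and similarly for $k_r(N)$ and $d(N)$. One step of the *compact FDA* (cFDA) is as follows.

Step 1) Draw two points independently from $p_N$.

Step 2) Let them compete. Call the winner $x$ and the loser $y$.

Step 3) Replace $N$ by $N+\varphi(x)-\varphi(y)$.

Only positive cells are visited. Therefore the new vector is a state, zero cells remain zero, and $d$ never increases. For the univariate model on $\{0,1\}^n$, this algorithm is cGA. With $N_t$ denoting the state after $t$ steps, the *convergence time* is

$$T=\min\{t: d(N_t)=0\}.$$

### B. Generational Algorithms and Limit Models

The algorithms of [1] draw $\lambda$ points, hold $\mu$ independent two-tournaments among them, and take the average of $\varphi$ over the winners as the next $\theta$. Their limit model is the iteration of the heuristic function

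$$\Phi(\theta)=\sum_{x,y}2w(x,y)p_\theta(x)p_\theta(y)\varphi(x).$$

The limit model of cFDA, with $K$ steps per unit of time, is the differential equation $\dot\theta=V(\theta)$, where

$$V(\theta)=\sum_{x,y}2w(x,y)p_\theta(x)p_\theta(y)\,[\varphi(x)-\varphi(y)]=2[\Phi(\theta)-\theta]. \tag{5}$$

The two limit models thus have the same fixed points.

## IV. Convergence of cGA and cFDA

### A. Time Reversal

For a nonnegative vector $u$ indexed by cells, define

$$\pi(u)=\prod_r\pi_r(u),\qquad \pi_r(u)=\frac{u_r}{\prod_{c\in r:\,u_c>0}u_c},$$

with $\pi_r(u)=1$ if $u_r=0$. For cGA, $\pi$ is proportional on the interior to $\prod_i 1/[p_i(1-p_i)]$, where the $p_i$ are the bit frequencies. Let $P_w$ be the transition matrix of cFDA, and let $w^*(x,y)=w(y,x)$. If $w$ maximizes $f$, then $w^*$ minimizes it.

**Theorem 1:** For every contest $w$, and all states $N,N'$ with the same positive cells,

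$$\pi(N)P_w(N,N')=\pi(N')P_{w^*}(N',N).$$

*Proof:* Let $x$ and $y$ visit only positive cells. By (1),

$$\pi(N)p_N(x)p_N(y)=\prod_{c:\,N_c>0}N_c^{\varphi_c(x)+\varphi_c(y)-1}\prod_{r:\,N_r>0}N_r^{1-\varphi_r(x)-\varphi_r(y)}. \tag{6}$$

Adding $\varphi(x)-\varphi(y)$ to $N$ changes the count of a cell or row only if exactly one of $x,y$ visits it. Such a count has exponent zero in (6). Hence (6) has the same value at $N$ and at $N'=N+\varphi(x)-\varphi(y)$. Multiply by $2w(x,y)=2w^*(y,x)$, and sum over all pairs with $\varphi(x)-\varphi(y)=N'-N$. ■

This theorem says that, within a face, selection moves the measure $\pi$ around without compressing it. The sampling noise, on the other hand, keeps spreading it. We now turn this into a time bound.

### B. Convergence Time

Two lemmas are needed. Let $\mathcal N$ be a set of states. A *weight system* on $\mathcal N$ is a family of numbers $A(N;x,y)\ge0$ with $\sum_{x,y}A(N;x,y)\le1$ for each $N\in\mathcal N$. A *path* of length $t$ is a sequence $\gamma=(N_0,x_0,y_0,N_1,\dots,N_t)$ with all $N_i\in\mathcal N$ and $N_{i+1}=N_i+\varphi(x_i)-\varphi(y_i)$. Put

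$$B(\gamma)=\prod_{i<t}2w(x_i,y_i)\sqrt{A(N_i;x_i,y_i)\,A(N_{i+1};y_i,x_i)}.$$

**Lemma 2:** For every contest, weight system, initial state $N_0$ and length $t\ge1$,

$$\sum_\gamma B(\gamma)\le2\sqrt{|\mathcal N|}.$$

*Proof:* See the Appendix. ■

Now fix $N_0$ with $d=d(N_0)\ge1$. Call a cell *admissible* if it is positive in $N_0$, and call a row *active* if it has at least two admissible cells. There are at most $d$ active rows, and they contain at most $2d$ admissible cells. Let $\mathcal N$ be the set of states whose positive cells are all admissible. Define

$$g(N;x,y)=\frac19\sum_{r:\,k_r(N)\ge2}\ \sum_{c\in r:\,N_c>0}\frac{|\varphi_c(x)-\varphi_c(y)|}{N_c^2}.$$

**Lemma 3:** For each $0<\varepsilon\le1/2$, there is a weight system on $\mathcal N$ with the following property. If $N\in\mathcal N$, $p_N(x)p_N(y)>0$ and $N'=N+\varphi(x)-\varphi(y)$, then $A(N;x,y)A(N';y,x)>0$ and

$$\ln\frac{[p_N(x)p_N(y)]^2}{A(N;x,y)A(N';y,x)}\le\ln\frac{\pi(N')}{\pi(N)}-g(N;x,y)+4\varepsilon d+\nu\ln\frac{3K}{\varepsilon}. \tag{7}$$

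Here $\nu$ is the number of cells in active rows that are positive in $N$ and zero in $N'$.

*Proof:* See the Appendix. ■

We can now prove the main result.

**Theorem 4:** Let $\tau=\lceil100K^2\ln(2K)\rceil$. For every factorization, every contest, every initial state with $d=d(N_0)\ge1$, and all integers $j\ge0$, cFDA satisfies

$$P(T>j\tau)\le E\,d(N_{j\tau})\le2^{-j}d.$$

Consequently, $E(T)\le\tau(\log_2d+3)$.

*Proof:* Fix $t\ge1$, and take the weight system of Lemma 3 with $\varepsilon=1/(2t)$. Let $\gamma$ be the random path formed by the first $t$ steps. By (4), its probability is

$$P(\gamma)=\prod_{i<t}2w(x_i,y_i)p_{N_i}(x_i)p_{N_i}(y_i).$$

The factors $2w$ cancel in $P(\gamma)/B(\gamma)$. Thus $2\ln[P(\gamma)/B(\gamma)]$ is the sum of the left sides of (7) along the path. By Jensen's inequality and Lemma 2,

$$2E\ln\frac{P(\gamma)}{B(\gamma)}\ge-2\ln E\frac{B(\gamma)}{P(\gamma)}\ge-\ln(4|\mathcal N|).$$

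Each cell becomes zero at most once, so the values of $\nu$ add up to at most $2d$. Summing (7) therefore gives

$$\sum_{i<t}E\,g(N_i;x_i,y_i)\le\ln(4|\mathcal N|)+E\ln\frac{\pi(N_t)}{\pi(N_0)}+2d+2d\ln(6Kt). \tag{8}$$

We first bound the right side. The row sums of a table are determined by the earlier tables. A state in $\mathcal N$ is therefore determined by the counts of all but one of the admissible cells in each row. Hence $|\mathcal N|\le(K+1)^d$.

A row with $k\ge1$ positive cells satisfies $K^{1-k}\le\pi_r\le k\le2^{k-1}$. Hence $\pi(N_t)/\pi(N_0)\le(2K)^d$. Since $K+1\le3K/2$, the right side of (8) is at most

$$d\ln(432e^2K^4t^2)\le2d\ln(57K^2t).$$

We next bound the left side. The function $g$ is symmetric in $x$ and $y$, so its conditional expectation given $N$ does not depend on the contest. By (2), exactly one of the two samples visits $c$ with probability $2N_c(K-N_c)/K^2$. In a row with $k\ge2$ positive cells, the Cauchy–Schwarz inequality gives

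$$\sum_{c\in r:\,N_c>0}\frac{K-N_c}{N_c}\ge\frac{Kk^2}{N_r}-k\ge k(k-1)\ge2(k-1).$$

It follows that $E(g\mid N)\ge4d(N)/(9K^2)$. Since $d(N_i)$ is nonincreasing, (8) yields

$$E\,d(N_t)\le\frac{9K^2\ln(57K^2t)}{2t}\,d.$$

Take $t=\tau$. As $K\ge2$, we have $\tau\le101K^3$ and $57K^2\tau\le(2K)^9$. Therefore $E\,d(N_\tau)\le(81/200)d\le d/2$.

This holds for every initial state, and trivially when $d=0$. The Markov property gives $E\,d(N_{j\tau})\le2^{-j}d$. Finally, $T>j\tau$ implies $d(N_{j\tau})\ge1$, and so

$$E(T)\le\tau\sum_{j\ge0}\min\{1,2^{-j}d\}\le\tau(\log_2d+3).\qquad ■$$

By this theorem, the expected number of free parameters is at least halved every $O(K^2\log K)$ steps, whatever is being optimized. Higher order statistics enter the bound only through $\log d$. The theorem also gives a problem-independent stopping rule: cutting off a run after $\tau\lceil\log_2(d/\eta)\rceil$ steps lowers its probability of success by at most $\eta$.

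*Remark 1:* The bound is tight up to a factor $O(\log K)$. Run cGA, with $K$ even, on a constant function from the uniform distribution. The $n$ frequencies evolve independently, and the usual variance calculation [8] gives $4E[p_i(1-p_i)]=(1-2/K^2)^t$ at time $t$. Each frequency is therefore unfixed with probability at least $e^{-4t/K^2}$. For $t\le(K^2\ln n)/4$, this gives $P(T>t)\ge1-(1-1/n)^n>1/2$. Hence $E(T)\ge(K^2\ln n)/8$.

*Remark 2:* With a single block, cFDA is an urn model. Up to a bounded change of time scale, it is a protocol of [10] in which the conversion probabilities of any two distinct types add up to one. For this subclass, which includes rock-paper-scissors, Theorem 4 replaces a matrix-dependent polynomial by $O(K^2\log K\log k)$ for $k\ge2$ types.

### C. Stable Sets of the Limit Model

Say that $y$ *departs* from $z$ at $j$ if $y_{S_j}=z_{S_j}$ and $y_{R_j}\ne z_{R_j}$. Every $y\ne z$ departs at least once, namely at the first block in which the two differ. Call $y$ a *neighbor* of $z$ if it departs exactly once, and call $z$ *locally maximal* if no neighbor has a larger objective value. For binary variables, neighbors differ in one bit in the univariate model, and in one interval of bits in the chain model.

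**Theorem 5:** For every contest, the flow of (5) preserves the measure $\pi(\theta)\,d\theta$ on each face. If the contest maximizes an injective function, then $\{\varphi(z)\}$ is asymptotically stable for every locally maximal $z$, and every asymptotically stable set contains such a point.

*Proof:* Changing the conditional distributions in (1) one table at a time shows that $\|p_\theta-p_{\theta'}\|_1\le2\|\theta-\theta'\|_1$. So $V$ is Lipschitz on $\Theta$. On each face $V$ is smooth and tangent, and $|V_c|\le2\theta_c$. The flow therefore exists for all real times and preserves each face.

As in (6), $\pi(\theta)p_\theta(x)p_\theta(y)$ is constant in the direction $\varphi(x)-\varphi(y)$. Each term of $\pi V$ thus has zero divergence on the face. Liouville's theorem gives the first assertion.

Let $z$ be locally maximal, and put $\eta=1-p_\theta(z)\le\|\theta-\varphi(z)\|_1$. Given the earlier blocks, a sample departs from $z$ at $j$ with probability at most $\eta$. It therefore departs more than once with probability at most $J^2\eta^2$. The winner can differ from $z$ only if both samples differ from $z$ or one of them departs more than once. This has probability $O(\eta^2)$. By (5),

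$$V(\theta)=-2[\theta-\varphi(z)]+O(\|\theta-\varphi(z)\|_1^2),$$

so $\varphi(z)$ is asymptotically stable.

Now let $\Lambda$ be asymptotically stable, and let $\mathcal F$ be a face of least dimension that meets it. Then $\Lambda\cap\mathcal F=\Lambda\cap\overline{\mathcal F}$ is compact, and it is asymptotically stable for the flow on $\overline{\mathcal F}$.

Suppose that $\mathcal F$ has positive dimension. A small compact neighborhood $U$ of $\Lambda\cap\mathcal F$ in $\mathcal F$ has finite measure, strictly larger than that of $\Lambda\cap\mathcal F$. Yet the flow carries $U$ into arbitrarily small neighborhoods of $\Lambda\cap\mathcal F$. This contradicts the first assertion. Hence $\mathcal F$ is a vertex of $\Theta$, and $\Lambda$ contains some $\varphi(z)$.

Choose such a $z$ with the largest objective value, and suppose that it has a better neighbor $y$. For $\theta=(1-u)\varphi(z)+u\varphi(y)$ with $0<u<1$, only one row has two positive cells. So $p_\theta$ is supported on $\{y,z\}$, and $\dot u=2u(1-u)$. Orbits starting arbitrarily near $\varphi(z)$ thus tend to $\varphi(y)$. Therefore $\varphi(y)\in\Lambda$, a contradiction. ■

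*Remark 3:* The local arguments at vertices extend those of [1, Theorems 2, 3, and 9]. Stable fixed points for fixed graphs are also the subject of the report [17], which we have not been able to consult, and we claim no novelty for that part. The invariant measure adds a global conclusion: no nondegenerate fixed point or periodic orbit of (5) is asymptotically stable.

## V. Larger Tournaments and Generational Updates

This section shows that Theorem 4 depends on both the tournament size and the compact update. We use the univariate model, write points as $x\in\{-1,1\}^n$, and describe a model by its vector of means $z\in[-1,1]^n$. The uniform distribution is $z=0$.

### A. Tournaments of Size Three

Modify cGA so that it draws three points. The best is the winner, and one of the other two, chosen at random, is the loser.

**Theorem 6:** There are an injective function of eight bits and a constant $c>0$ with the following property. For all large even $K$, the modified cGA started at $z=0$ remains in $[-1/2,1/2]^8$ for $e^{cK}$ steps with probability at least $1-e^{-cK}$.

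*Proof:* For $y\in\{-1,1\}^8$, put $x_i=y_iy_{i+1}y_{i+3}$, with indices modulo 8. This map is a bijection, because $1+X+X^3$ is coprime to $X^8+1=(X+1)^8$ over $\mathbb F_2$. Define $f(x)=\sum_{i=1}^82^{-i}y_i$.

Regard the $y_i$ as the first eight binary digits of $u\in[0,1]$, written as signs. Then $x_i$ becomes a step function $\chi_i(u)$, and $f$ is nondecreasing in $u$. A product of $k$ distinct digit signs is orthogonal to all polynomials in $u$ of degree less than $k$. Each $\chi_i$ has three factors. For $i\ne j$, the product $\chi_i\chi_j$ has at least four, since the differences of $\{0,1,3\}$ are distinct modulo 8.

Sampling from the model $z$ amounts to drawing $u$ with density $\prod_i(1+z_i\chi_i(u))$. Put $I(u)=\int_0^u\sum_iz_i\chi_i$, so that $I(1)=0$. The best of three samples has density $3u^2+3u^2I'+6uI+O(\|z\|_2^2)$. The winner $W$ therefore satisfies

$$z\cdot E(W)=\int_0^1I'\,(3u^2+3u^2I'+6uI)\,du+O(\|z\|_2^3)=\|z\|_2^2-3\int_0^1I^2\,du+O(\|z\|_2^3).$$

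The $\chi_i$ are linearly independent, so $\int_0^1I^2$ is a positive definite quadratic form in $z$. The expected change of $z$ in one step is $3[E(W)-z]/(2K)$.

Consequently, there is a constant $0<\rho\le1/2$ such that, for large $K$, the process $K\|z\|_2^2$ has drift below a negative constant whenever $\rho/2\le\|z\|_2\le\rho$. Its increments are bounded by a constant. By Hajek's drift theorem [18], such a process, started below this interval of length $\Theta(K)$, crosses it within $t$ steps with probability at most $te^{-\Omega(K)}$. ■

*Remark 4:* For the same function, $\int_0^12u\chi_i\,du=0$. So the uniform distribution is also stationary for (5). This contradicts the assertion of [9, Theorem 2] that injective functions have only degenerate stationary points.

### B. UMDA With Two-Tournament Selection

By (5), an iteration of $\Phi$ is an Euler step for a flow that preserves a measure. An Euler step can nevertheless contract. The following lemmas construct such a contraction and realize it by an objective function.

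**Lemma 7:** There are a dimension $D$, a constant $c>0$, and a polynomial vector field $F$ on $\mathbb R^D$ with rational coefficients such that the following hold.

1) Each $F_k$ is $1-z_k^2$ times a multilinear polynomial in the other coordinates.
2) For all small $h>0$, there is a neighborhood $Q_h\subset(-1/2,1/2)^D$ of $0$ such that, if $z\in Q_h$ and $\|z'-z-hF(z)\|_\infty\le h^5$, then $z'\in Q_h$ and $\|z'-z\|_\infty\ge ch$.

*Proof:* See the Appendix. ■

**Lemma 8:** Let $n$ be a large multiple of $D$, and let $F^{(n)}$ act as $F$ on each of $n/D$ groups of coordinates. There are an injective function $f$ on $\{-1,1\}^n$, computable in polynomial time, and a number $h=\Theta(n^{-2})$ such that

$$\|\Phi(z)-z-hF^{(n)}(z)\|_\infty=O(n^{-11})$$

uniformly on $[-1/2,1/2]^n$.

*Proof:* See the Appendix. ■

**Theorem 9:** There is a constant $c>0$ such that, for every large multiple $n$ of $D$, the injective function of Lemma 8 has the following properties.

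1) From every initial model in a neighborhood of the uniform distribution, the limit model of UMDA remains in $[-1/2,1/2]^n$ forever and does not converge.
2) Let $K=\min\{\lambda,\mu\}\ge n^{21}$. Started from the uniform distribution, UMDA remains in $[-1/2,1/2]^n$ for $\exp(cK/n^{20})$ generations with probability at least $1-\exp(-cK/n^{20})$.

*Proof:* Since $h^5=\Theta(n^{-10})$, the error in Lemma 8 is at most $h^5/2$ for large $n$. By Lemma 7, $\Phi$ maps $Q_h^{n/D}$ into itself and moves each of its points by at least a constant multiple of $h$. This proves 1).

For 2), consider one coordinate in one generation. Given the $\lambda$ samples, its new value is an average of $\mu$ independent signs. Its conditional mean changes by $O(1/\lambda)$ when one sample is changed, and has expectation $\Phi_i(z)+O(1/\lambda)$.

The bounded differences inequality [19] states that a function of $m$ independent variables, each of which can change it by at most $a$, deviates from its mean by $s$ or more with probability at most $2\exp(-2s^2/(ma^2))$. Apply it to both stages. Some coordinate then differs from that of $\Phi(z)$ by more than $h^5/2$ with probability at most

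$$4n\exp(-\Omega(Kh^{10}))=\exp(-\Omega(K/n^{20})).$$

Until this happens, the model remains in $Q_h^{n/D}$. A union bound over the generations completes the proof. ■

On the same function, cGA converges in $O(K^2\log K\log n)$ expected steps. Thus two algorithms with the same model, selection scheme, and fixed points can differ exponentially in convergence time.

## VI. Conclusion

We have shown that compact EDAs with two-tournament selection, a fixed junction-tree factorization, and no margins or mutation converge in $O(K^2\log K\log(2d))$ expected steps on every objective function. The cause is a measure that selection cannot compress. The same measure excludes attracting cycles from their limit model. With tournaments of size three, or with generational replacement, selection can prevent convergence for an exponentially long time. The following questions remain open.

- Is the factor $\log K$ in Theorem 4 necessary?
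- What can be said for general objective functions when margins or mutation keep restoring lost cells?
- Does a polynomial bound hold when the factorization is learned during the run, as in [4]?

## Appendix

*Proof of Lemma 2:* Put

$$Z^+(N)=\sum_{x,y}2w(x,y)A(N;x,y),\qquad Z^-(N)=\sum_{x,y}2w(x,y)A(N;y,x).$$

By (3), $Z^+(N)+Z^-(N)\le2$. Hence each is at most 2, and $Z^+(N)Z^-(N)\le1$. For a path with $B(\gamma)>0$, let

$$B^+(\gamma)=\prod_{i<t}\frac{2w(x_i,y_i)A(N_i;x_i,y_i)}{Z^+(N_i)},\qquad B^-(\gamma)=\prod_{i<t}\frac{2w(x_i,y_i)A(N_{i+1};y_i,x_i)}{Z^-(N_{i+1})}.$$

The factors of $B^+$ are transition probabilities for building the path forward from $N_0$, so $\sum B^+\le1$. Those of $B^-$ are transition probabilities for building it backward from $N_t$. Thus $B^-$ sums to at most 1 for each final state, and $\sum B^-\le|\mathcal N|$. Moreover,

$$B^2=B^+B^-\,Z^+(N_0)Z^-(N_t)\prod_{0<i<t}Z^+(N_i)Z^-(N_i)\le4B^+B^-.$$

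The Cauchy–Schwarz inequality gives the claim. ■

*Proof of Lemma 3:* Put $\delta=\varepsilon/K$. We define $A(N;x,y)$ as a product of one factor for each row visited by $x$ or $y$. The factor is 0 if a visited cell is not admissible. Otherwise, it is 1 for a row that is not active.

Consider an active row with sum $M$ and $k$ positive cells in $N$. Let $u$ and $v$ be the counts of the cells visited in this row by the first argument $x$ and the second argument $y$. The factor is given below, and is 0 in all cases not listed.

| Row visited by | Condition | Factor |
|---|---|---|
| $x$ only | $u>0$ | $(1-\varepsilon)(u+\frac12)/(M+\frac k2)$ |
| $x$ only | $u=0$ | $\delta$ |
| $y$ only | $v>0$ | $(v-\frac12)/(M-\frac k2)$ |
| both, same cell | $u>0$ | $(1-\varepsilon)u^2/M^2$ |
| both, different cells | $u,v>0$ | $(1-\varepsilon)(u+\frac12)(v-\frac12)/M^2$ |
| both, different cells | $u=0$, $v>0$ | $\delta v/M$ |

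A row has at most $K$ admissible cells. Hence the first two lines sum to at most 1 over the cells of $x$, and the third sums to at most 1 over the cells of $y$. Summing over positive cells $a,b$ of the row gives

$$\sum_aN_a^2+\sum_{a\ne b}(N_a+\tfrac12)(N_b-\tfrac12)=M^2-\tfrac14k(k-1).$$

So the last three lines sum to at most 1 over pairs of cells. The rows visited in table $j$ depend only on earlier blocks. Summing out the blocks from last to first now shows that $A$ is a weight system.

Take a step $N\to N'$ as in the lemma. The ratio on the left of (7) is a product over rows. Let $\sigma_r$ be the contribution of row $r$, multiplied by $\pi_r(N)/\pi_r(N')$. Then $\sigma_r=1$ unless $r$ is active and visited. Let $g_r$ and $\nu_r$ be the contributions of row $r$ to $g$ and $\nu$. We claim that, for each active row,

$$\sigma_r\le(1-\varepsilon)^{-2}e^{-g_r}(3/\delta)^{\nu_r}. \tag{9}$$

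Below, $u,v,M,k$ refer to $N$. In $A(N';y,x)$, the point $y$ is the first argument. We will use

$$\frac{u(u+1)}{(u+\frac12)^2}=1-\frac1{(2u+1)^2}\le e^{-1/(9u^2)},\qquad\frac{v(v-1)}{(v-\frac12)^2}=1-\frac1{(2v-1)^2}\le e^{-1/(9v^2)}. \tag{10}$$

Case 1: only $x$ visits the row. The forward factor is $(1-\varepsilon)(u+\frac12)/(M+\frac k2)$, and the backward factor is $(u+\frac12)/(M+1-\frac k2)$. Also $\pi_r(N)/\pi_r(N')=M(u+1)/[(M+1)u]$. Hence

$$(1-\varepsilon)\sigma_r=\frac{u(u+1)}{(u+\frac12)^2}\left[1-\frac{k(k-2)}{4M(M+1)}\right].$$

If $k=1$, then $u=M$, the right side equals 1, and $g_r=0$. If $k\ge2$, the bracket is at most 1, and (10) gives (9).

Case 2: only $y$ visits the row, and $v\ge2$. The two factors are $(v-\frac12)/(M-\frac k2)$ and $(1-\varepsilon)(v-\frac12)/(M-1+\frac k2)$. Also $\pi_r(N)/\pi_r(N')=M(v-1)/[(M-1)v]$. Hence

$$(1-\varepsilon)\sigma_r=\frac{v(v-1)}{(v-\frac12)^2}\left[1-\frac{k(k-2)}{4M(M-1)}\right],$$

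and we conclude as in Case 1.

Case 3: both points visit the same cell. Then $\sigma_r=(1-\varepsilon)^{-2}$ and $g_r=0$.

Case 4: they visit different cells of the row, and $v\ge2$. Both factors equal $(1-\varepsilon)(u+\frac12)(v-\frac12)/M^2$. Also $\pi_r(N)/\pi_r(N')=(u+1)(v-1)/(uv)$. Hence

$$(1-\varepsilon)^2\sigma_r=\frac{u(u+1)}{(u+\frac12)^2}\cdot\frac{v(v-1)}{(v-\frac12)^2},$$

and (10) applies.

Case 5: the cell visited by $y$ becomes zero, so $v=1$ and $\nu_r=1$. If only $y$ visits the row, the forward factor is at least $1/(2M)$, the backward factor is $\delta$, and $\pi_r(N)/\pi_r(N')\le M$. Thus $\sigma_r\le2/\delta$.

If both points visit the row, the factors are $(1-\varepsilon)(u+\frac12)/(2M^2)$ and $\delta(u+1)/M$, and $\pi_r(N)/\pi_r(N')=(u+1)/u$. Thus

$$(1-\varepsilon)\sigma_r=\frac{2u}{(u+\frac12)M\delta}\le\frac2\delta.$$

In both situations (9) follows, because $g_r\le2/9$ and $3e^{-2/9}>2$.

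All the factors used above are positive. Multiplying (9) over the at most $d$ active rows, and using $(1-\varepsilon)^{-2}\le e^{4\varepsilon}$, proves (7). ■

*Proof of Lemma 7:* The proof has three parts.

Part 1: a planar field. Let $U(s)=\ln(1+s^2)$, $H_0(s_1,s_2)=U(s_1)+U(s_2)$, and $v_0=(\partial_2H_0,-\partial_1H_0)$. The level curves $H_0=\ell>0$ are periodic orbits of $v_0$. Define $u$ by $u(U(s))=U'(s)$ for $s\ge0$. Then

$$u(\eta)=2e^{-\eta}\sqrt{e^\eta-1}\le2e^{-\eta/2}.$$

By symmetry, the integral over one period at level $\ell$ is

$$\oint v_0^T(\nabla^2H_0)v_0\,dt=8\int_0^\ell u'(\eta)u(\ell-\eta)\,d\eta=8(u*u)'(\ell).$$

The convolution $u*u$ is positive on $(0,\infty)$ and at most $4\ell e^{-\ell/2}$, so it tends to zero at both ends. There are therefore levels $\ell_1<\ell_2$ at which the integral is positive and negative, respectively.

Choose $a$ with $\ell_1<H_0(a)<\ell_2$, and put $H(s)=H_0(a+s/\rho)$. Let $P_i(s_i)=(1-s_i^2)\partial_iH$, and define

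$$v(s)=\big((1-s_1^2)P_2(s_2),\,-(1-s_2^2)P_1(s_1)\big)=(1-s_1^2)(1-s_2^2)(\partial_2H,-\partial_1H).$$

For small $\rho$, the annulus $\{\ell_1\le H\le\ell_2\}$ lies in $(-1/4,1/4)^2$. The factor $(1-s_1^2)(1-s_2^2)$ is $1+O(\rho^2)$ on it. So the integrals of $v^T(\nabla^2H)v$ over its two boundary orbits keep their signs.

Fix such a $\rho$. Replace $P_1,P_2$ by rational polynomials that are close to them in $C^2[-1/4,1/4]$. Redefine $v$ and $H$ on the square by the same relations, keeping $H(0)$. Regular closed level curves and strict signs persist under this change.

We thus have an annulus $\{\ell_1\le H\le\ell_2\}$, with $0$ in its interior, a neighborhood of which is filled by nonconstant periodic orbits of $v$. For a smooth function $G$ on this neighborhood, let $\overline G(\ell)$ be its time average on the orbit $H=\ell$. With $G_0=\frac12v^T(\nabla^2H)v$, we have

$$\overline G_0(\ell_1)>0>\overline G_0(\ell_2). \tag{11}$$

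Integrating $G-\overline G(H)$ along the orbits from a transversal gives a smooth function $\chi_G$ with $v\cdot\nabla\chi_G=G-\overline G(H)$.

Part 2: the field $F$. Take $q\ge5$, not divisible by 3 and at least the degrees of $P_1,P_2$. Let $\widehat P_i$ be the symmetric multilinear polynomial in $q$ variables with $\widehat P_i(s,\dots,s)=P_i(s)$.

The $q\times q$ circulant matrix with first row $(0,1,-1,0,\dots,0,-1,1)$ is symmetric and has zero diagonal. Its eigenvalues are $2\cos(2\pi k/q)-2\cos(4\pi k/q)$, so its kernel is spanned by the all-ones vector $\mathbf 1$. Let $C$ be an integer multiple of it whose nonzero eigenvalues have modulus at least 3. For $z=(z^{(1)},z^{(2)})\in\mathbb R^{2q}$, define

$$F^{(1)}_k=\big(1-(z^{(1)}_k)^2\big)\,\widehat P_2(z^{(2)})\,\big(1+(Cz^{(1)})_k\big),$$

$$F^{(2)}_k=-\big(1-(z^{(2)}_k)^2\big)\,\widehat P_1(z^{(1)})\,\big(1+(Cz^{(2)})_k\big).$$

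Then 1) holds with $D=2q$.

Part 3: the set $Q_h$. Write $z^{(i)}=s_i\mathbf 1+\xi^{(i)}$ with $\xi^{(i)}\perp\mathbf 1$. Expand both $\xi^{(i)}$ in an orthonormal eigenbasis of $C$. Each resulting coordinate $\xi_m$ belongs to an index $i$ and a nonzero eigenvalue $b$. Associate with it the function $\psi_m(s_i)=bs_i+\ln(1-s_i^2)$.

By symmetry, $\widehat P_i(z^{(i)})=P_i(s_i)+O(\|\xi\|^2)$. Hence, if $\|\xi\|=O(h^2)$, a step as in 2) has the form

$$s'=s+hv(s)+O(h^5),\qquad\xi_m'=\xi_m\left(1+hv_i\,\partial_i\psi_m\right)+O(h^5). \tag{12}$$

Let $G_m=-\frac12v_i^2[(\partial_i\psi_m)^2+\partial_i^2\psi_m]$. Since $|b|\ge3$ and $|s_i|\le1/4$, we have $G_m\le-v_i^2$. No component of $v$ vanishes identically on a closed orbit. So $\overline G_m$ is below a negative constant near the annulus. Put

$$\widetilde H=H-h\chi_{G_0},\qquad \Delta_m=|\xi_m|\exp(-\psi_m-h\chi_{G_m}).$$

Taylor expansion of (12) gives

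$$\widetilde H(s')-\widetilde H(s)=h^2\overline G_0(H(s))+O(h^3),$$

$$\Delta_m(z')\le\Delta_m(z)\exp\big(h^2\overline G_m(H(s))+O(h^3)\big)+O(h^5).$$

Let $Q_h$ consist of the $z$ with $s$ near the annulus, $\ell_1\le\widetilde H(s)\le\ell_2$, and all $\Delta_m\le h^2$. For small $h$, it is a neighborhood of $0$ contained in $(-1/2,1/2)^D$.

The bounds on $\Delta_m$ are preserved, since $\Delta_m(z')\le h^2-\Omega(h^4)+O(h^5)$. The value of $\widetilde H$ changes by $O(h^2)$. By (11), it increases in a fixed neighborhood of $\ell_1$ and decreases in a fixed neighborhood of $\ell_2$. Thus $z'\in Q_h$. Finally, $\|v\|$ is bounded away from zero near the annulus, so $\|z'-z\|_\infty\ge ch$. ■

*Proof of Lemma 8:* Let $X,Y$ be independent samples from the model $z$. The heuristic function satisfies

$$\Phi(z)-z=E\big[X\operatorname{sgn}(f(X)-f(Y))\big]. \tag{13}$$

We first obtain $hF^{(n)}$ from a random objective value, using the familiar idea of nontransitive dice. We then remove the randomness.

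For $i\notin S$, consider the antisymmetric kernel

$$a(x,y)=(x_i-y_i)\prod_{j\in S}\frac{x_j+y_j}2.$$

The vector $E[Xa(X,Y)]=\frac12E[(X-Y)a(X,Y)]$ has $i$th component $(1-z_i^2)\prod_{j\in S}z_j$, and its other components vanish. Expanding the product writes $a$ as a sum of terms $u(x)v(y)-v(x)u(y)$. By 1) of Lemma 7, we can therefore write

$$F^{(n)}(z)=\kappa\,E\Big[X\sum_{l=1}^L\big(u_l(X)v_l(Y)-v_l(X)u_l(Y)\big)\Big]. \tag{14}$$

Here $L=\Theta(n)$, $\kappa>0$ is a constant, $|u_l|,|v_l|\le1/4$, and each pair $u_l,v_l$ depends on one group of $D$ variables.

Let $\alpha=(1,-1,-1,1)$ and $\beta=(1,-3,3,-1)$. Give $x$ the random value $(l,i)\in\{1,\dots,L\}\times\{1,2,3,4\}$, ordered lexicographically, with probability

$$\frac{1+\alpha_iu_l(x)+\beta_iv_l(x)}{4L}.$$

The index $l$ is uniform for every $x$. The antisymmetric form $[a,b]=\sum_{i,j}\operatorname{sgn}(i-j)a_ib_j$ satisfies $[\mathbf 1,\alpha]=[\mathbf 1,\beta]=0$ and $[\alpha,\beta]=4$. So the expected sign of the comparison between $x$ and $y$ is

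$$\frac1{4L^2}\sum_l\big(u_l(x)v_l(y)-v_l(x)u_l(y)\big).$$

By (14), these random values make the right side of (13) equal to $hF^{(n)}(z)$, with $h=1/(4\kappa L^2)$.

Let $\zeta(x,\omega)$, for $\omega\in[0,1)$, be the quantile function of the random value of $x$. For fixed $x$, it has at most $4L$ constant pieces. For fixed $\omega$, it depends on only one group of variables.

Put $b=\lceil12\log_2n\rceil$, and choose $2b$ disjoint sets of $\lfloor n/(2b)\rfloor$ variables. Use their parities as the binary digits of two $b$-digit numbers $\omega(x),\omega'(x)\in[0,1)$. Let $f(x)$ be an integer encoding, in lexicographic order, of

$$\big(\zeta(x,\omega(x)),\ \omega'(x),\ x\big).$$

This function is injective and computable in polynomial time.

Let $\|z\|_\infty\le1/2$. Given the values of any $D+1$ variables, the $2b$ parities are independent, and each has bias at most $2^{D+1-\lfloor n/(2b)\rfloor}$. Each value of $(\omega(X),\omega'(X))$ thus has conditional probability $2^{-2b}(1+o(n^{-11}))$. Apply this, for each value of $\omega$, to $X_j$ and the group on which $\zeta(\cdot,\omega)$ depends. It follows that the law of

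$$\big(X_j,\ \zeta(X,\omega(X)),\ \omega'(X)\big)$$

changes by $o(n^{-11})$ in total variation when $\omega(X),\omega'(X)$ are replaced by independent uniform $b$-digit numbers. Making $\omega$ uniform on $[0,1)$ changes it by a further $O(L2^{-b})=O(n^{-11})$.

The last component of $f$ matters only if $\omega'(X)=\omega'(Y)$, which has probability $O(2^{-b})$. Independent values of $\omega'$ break ties in $\zeta$ fairly and contribute nothing to (13). Hence each coordinate of (13) is within $O(n^{-11})$ of that of $hF^{(n)}(z)$. ■
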